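# Tasks Not Worth Doing: The Screening Value of Unprofitable Tasks in Multi-Agent Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the task-assignment model of Bollini, Castiglioni, and Marchesi, with $N$ agents, independent private types, and at most $K$ types per agent. We ask how much the principal can gain from *unprofitable* tasks, whose cost is at least their expected reward for every type. Adding any number of them multiplies the supremum profit by at most $N(1+\ln K)$, and adding just one can multiply it by $(1-o(1))N\ln K$. Tasks that exactly break even are much weaker: adding $1\le T\le K$ of them to a single-task instance yields a worst-case factor of $(1+o(1))N\ln(T\ln K)$. For a single task, allowing payments that do not depend on success yields a worst-case factor of $\Theta(N+\ln\ln K)$. As consequences, any fixed payment cap $B\ge1$ loses a worst-case factor of $(1+o(1))N\ln K$, and with one agent, one costly action, and two outcomes, menus of randomized contracts beat the best single contract by a worst-case factor of $(1+o(1))\ln\ln K$.

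## 1 Introduction

A firm that hires a contractor may know neither how likely the contractor is to succeed nor how costly the work will be. Bollini, Castiglioni, and Marchesi [BCM26] model this as a problem of matching tasks to privately informed agents, who choose whether to exert effort and are paid upon success. With one task, they obtain a Myerson-style optimal mechanism. They also show that observing the types is worth a factor $\Theta(NK)$ in the worst case.

With two tasks, they show that an optimum need not exist. In their example, no type can perform the second task profitably. The principal assigns it anyway, rarely and with a large payment, because this rewards one type without tempting the other. Their mechanism improves the profit by about one percent. This suggests the following question:

> How much can a principal gain from tasks that are not worth doing?

The answer determines whether such tasks can be discarded when an assignment problem is modeled. It also measures the cost of two common restrictions: capping the payments, and paying only upon success.

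### 1.1 Our Contributions

A task is *unprofitable* if its cost is at least its expected reward for every type of every agent. It is a *test* if the two are always equal. The *gain* from an instrument is the ratio between the supremum profits with and without it. Throughout, $o(1)$ refers to $K\to\infty$ and is uniform in all other parameters.

| Instrument | Original tasks | Worst-case gain |
|---|---|---|
| Flat payments | one | $\Theta(N+\ln\ln K)$ |
| $T$ tests, $1\le T\le K$ | one | $(1+o(1))\,N\ln(T\ln K)$ |
| Unprofitable tasks, one or many | any number | $(1+o(1))\,N\ln K$ |
| Observing the types [BCM26] | one | $\Theta(NK)$ |

**Unprofitable tasks and payment caps.** The upper bound $N(1+\ln K)$ holds even against mechanisms that never pay more than the reward. A single added task attains it asymptotically, and this task can be made useless under any given payment cap. Hence, every fixed cap $B\ge1$ has the same worst-case price to leading order (Theorem 4.6).

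**Tests.** One test is worth $(1+o(1))N\ln\ln K$ in a single-task instance. In the worst case, it therefore takes $K^{1-o(1)}$ tasks that break even to match one that loses money. The upper bound shows that only $O(\ln K)$ sizes of bonus matter on each test. The lower bound uses many sizes at once, through a Cantor-like packing of allocation probabilities. With several original tasks, we determine the gain up to a factor $2+o(1)$ and leave the exact constant open.

**Flat payments.** A payment that does not depend on success is a test that everyone passes. With one task, the effects of $N$ and $K$ then add instead of multiplying (Theorem 5.2). The gain is still unbounded for a single agent, so paying only upon success is a real restriction even with binary effort and binary outcomes.

Our lower bounds are worst-case constructions. Their parameters span many orders of magnitude, and performance on the added tasks depends on the agent's type.

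### 1.2 Related Work

Gottlieb and Moreira [GM22] and Guruganesh, Schneider, and Wang [GSW21] show that, with two outcomes, deterministic menus do no better than a single contract. The supplement to [GM22] also discusses random mechanisms; our concern is the worst-case size of their advantage. Menus of randomized contracts are studied in [CMG22]. Guruganesh et al. [GSWZ23] prove an $\Omega(K)$ gap between randomized and deterministic menus, using $\Theta(K)$ actions. With one costly action, they show that randomized *linear* menus gain at most a constant. Corollary 5.3 shows that this fails once failure can be paid, and gives the exact growth rate. Their constructions also use worthless outcomes to separate types or lure them away, including an $\Omega(\log K)$ gap between menus and single contracts with about $K$ outcomes.

Another line of work allows the principal to verify a report and reward honesty [ABMM24]. Braverman et al. [BMSW18] reach a related linear program when selling one item to a no-regret buyer. They show that its value can be unboundedly above the Myerson revenue and unboundedly below the welfare. Their program corresponds to our setting with one agent, one original task, and a separate test for each type, and it is the closest precedent for our $\ln K$ bound. We also treat many agents, many tasks, and tests that cannot identify the type.

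Lemma 3.1 adapts the random price scaling of Chawla, Teng, and Tzamos [CTT19, Lemma 3.1]. The rounding in Theorem 5.2 is the usual sequential posted-price argument [CHMS10]. The factor $N$ comes from cheap, poor contractors crowding out good ones, an effect familiar in procurement [MV95] and used in [BCM26, Proposition 4.2].

## 2 Preliminaries

### 2.1 Instances and Extensions

An instance $I$ has $N$ agents and $M$ tasks, each with reward one. Types are independent across agents, and each agent has at most $K$ types, where $K\ge3$. When discussing one agent, we omit its index. Type $k$ has probability $\mu_k$. By exerting effort on task $m$, it incurs cost $c_{k,m}\in[0,1]$ and succeeds with probability $p_{k,m}\in[0,1]$. Without effort, it fails at no cost.

A mechanism maps the reports to a random matching of agents to tasks. Each matched agent receives an *offer* $(m,\sigma)$, where $\sigma\ge0$ is paid upon success, and then decides whether to work. Let $\lambda_k$ be the lottery over offers that the agent faces when it reports $k$ and the others are truthful. Define

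$$u_k(\lambda)=\mathbb E_{(m,\sigma)\sim\lambda}\,[p_{k,m}\sigma-c_{k,m}]_+ .$$

The mechanism is individually rational (IR) if $p_{k,m}\sigma\ge c_{k,m}$ on the support of every $\lambda_k$. It is Bayesian incentive-compatible (BIC) if $u_k(\lambda_k)\ge u_k(\lambda_j)$ for all $j,k$.

We allow finitely supported random payments. This changes nothing [BCM26, Proposition C.1]: averaging the payments that $\lambda_k$ attaches to a task preserves IR, truthful utility, and profit, and by convexity does not help deviations.

We write $\mathrm{SUP}(I)$ for the supremum expected profit of BIC and IR mechanisms, and $\mathrm{SUP}_B(I)$ for the supremum when all payments are at most $B$. An *extension* $I^+$ adds unprofitable tasks to $I$, that is, tasks with $c\ge p$ for all types of all agents. Tests have $c=p$. The gain is $\mathrm{SUP}(I^+)/\mathrm{SUP}(I)$. Worst cases are suprema over instances with a positive denominator.

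### 2.2 Menus

A *menu* is a family $(\lambda_k)$ satisfying the IR and BIC conditions of one agent. For convenience, we let each $\lambda_k$ be any finitely supported nonnegative measure with mass at most one *on the original tasks*. The profit from type $k$ is $\pi_k=g_k-\ell_k$, where

$$g_k=\mathbb E_{\lambda_k}\,p_{k,m}[1-\sigma]_+,\qquad \ell_k=\mathbb E_{\lambda_k}\,p_{k,m}[\sigma-1]_+$$

are the principal's earnings and losses. For a set $S$ of types, let $\Pi(S)=\sum_{k\in S}\mu_k\pi_k$ and $G(S)=\sum_{k\in S}\mu_kg_k$. Let $R(S)$ be the supremum of $\Pi(S)$ over menus for the types in $S$ alone that use only original tasks and payments at most one. We omit $S$ when it contains all types.

Other types cause no loss when choosing from such a menu, so $R(S)\le R\le\mathrm{SUP}_1(I)$. Let $W=\sum_k\mu_k\max_m[p_{k,m}-c_{k,m}]_+$. Then

$$G\le W,\qquad \Pi+\sum_k\mu_ku_k(\lambda_k)\le W,\qquad W\le KR. \tag{1}$$

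The first two inequalities follow from IR and the fact that added tasks have no positive surplus. For the third, posting task $m$ with payment $c_{k,m}/p_{k,m}<1$ earns at least $\mu_k(p_{k,m}-c_{k,m})$, as in [BCM26, Proposition 4.1].

### 2.3 Single-Task Setting

When $M=1$, we write $p_k,c_k$ for the parameters of the original task and $x_k$ for its probability under $\lambda_k$. By averaging, it carries a single payment $1-t_k$, and we call $t_k$ the principal's *share*. The *margin* of type $k$ is $s_k=1-c_k/p_k$, with $s_k=-\infty$ if $p_k=0$. We use two known facts about single-task instances.

- **(F1)** In a BIC and IR mechanism, $s_k>s_j$ implies $x_k\ge x_j$, for types with positive success probability [BCM26, Lemma 3.2].
- **(F2)** With one agent, posting a single share is optimal [BCM26, Theorem 3.9 with $N=1$]. Thus $R(S)=\max_{t\in[0,1]}t\sum_{k\in S:\,s_k\ge t}\mu_kp_k$, and payments above one do not improve on it.

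## 3 Upper Bounds on the Gain

We bound the profit from each agent separately. Removing the added tasks from a menu breaks its incentive constraints. We show that scaling down all the principal's shares by a common factor recovers a logarithmic fraction of the profit.

### 3.1 Discounting a menu

**Lemma 3.1.** *For each type $k$ in a set $S$, let $\lambda'_k$ be a lottery over offers of original tasks that is IR for $k$ and yields profit $a_k$ from $k$. Suppose that $u_k(\lambda'_j)\le u_k(\lambda'_k)+e_k$ for all $j,k\in S$. Then, for every $\tau\in(0,1]$,*

$$\sum_{k\in S}\mu_k(a_k-e_k)\le Q\ln\frac1\tau+\tau\sum_{k\in S}\mu_ka_k .$$

*Here one can take $Q=R(S)$ if all payments are at most one, and $Q=\mathrm{SUP}(I)$ if $S$ contains all types.*

*Proof.* For $z\in[\tau,1]$, replace each payment $\sigma$ by $1-z(1-\sigma)$, which lies between $\sigma$ and $1$. Let type $k$ choose a lottery and the set of its offers on which to work. Each choice gives a utility of the form $A-zA'$, where $zA'$ is the principal's profit. Let $U_k(z)$ be the maximum of these finitely many affine functions. Wherever $U_k$ is differentiable, every best choice yields profit $-zU_k'(z)$.

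Giving each type its best choice, with the rejected offers deleted, defines a menu. Hence $-z\sum_{k\in S}\mu_kU'_k(z)\le Q$ for all but finitely many $z$. Dividing by $z$ and integrating,

$$\sum_{k\in S}\mu_k\big(U_k(\tau)-U_k(1)\big)\le Q\ln\frac1\tau .$$

Choosing $\lambda'_k$ and always working gives $U_k(\tau)\ge u_k(\lambda'_k)+(1-\tau)a_k$. By assumption, $U_k(1)\le u_k(\lambda'_k)+e_k$. The claim follows. ∎

**Lemma 3.2.** *Fix a menu for an extension and a set $S$ of types. Suppose that each $k\in S$ obtains utility at least $d_k\ge0$ from the added tasks, whichever type in $S$ it reports. Then, for every $\tau\in(0,1]$,*

$$\Pi(S)+\sum_{k\in S}\mu_kd_k\le R(S)\ln\frac1\tau+\tau G(S).$$

*Proof.* Obtain $\lambda'_k$ from $\lambda_k$ by deleting the added tasks, lowering all payments above one to one, and deleting the offers that are no longer IR. The profit of $\lambda'_k$ is $g_k$.

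On each offer, type $k$ loses utility at most $p_{k,m}[\sigma-1]_+$. For an added task, this uses $c_{k,m}\ge p_{k,m}$. Therefore, for $j,k\in S$,

$$u_k(\lambda'_j)+d_k\le u_k(\lambda_j)\le u_k(\lambda_k)\le u_k(\lambda'_k)+\ell_k .$$

Apply Lemma 3.1 with $a_k=g_k$ and $e_k=\ell_k-d_k$. ∎

Taking $d_k=0$ and $\tau=1/K$, and using (1), we obtain

$$\Pi(S)\le(1+\ln K)R\qquad\text{for every }S. \tag{2}$$

### 3.2 Bounding the losses on tests

Suppose now that the added tasks are tests $h=1,\dots,T$. The *bonus* of report $k$ on test $h$ is $\nu_{k,h}=\mathbb E_{\lambda_k}\big[\mathbf 1\{m=h\}[\sigma-1]_+\big]$. It is worth exactly $p_{j,h}\nu_{k,h}$ to type $j$. The principal's loss on test $h$ is $L_h=\sum_k\mu_kp_{k,h}\nu_{k,h}$. Let $L=\sum_hL_h$ and $D=\lceil\log_2K\rceil+1$.

Among reports with similar bonuses, the common part of the bonus has no effect on incentives. This limits how much a profitable menu can spend on a test.

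**Lemma 3.3.** *If $\Pi\ge0$, then $L_h\le R+2DR\ln(1/\tau)+2\tau G$ for every test $h$ and every $\tau\in(0,1]$.*

*Proof.* Let $\nu^*=\max_k\nu_{k,h}$. Every type can secure this bonus, so (1) gives $\sum_k\mu_kp_{k,h}\nu^*\le KR$.

Round each $\nu_{k,h}$ down to a value $\underline\nu_k$ in $\{0\}\cup\{2^{-r}\nu^*:1\le r<D\}$. Then $\nu_{k,h}\le2\underline\nu_k+\nu^*/K$, and hence

$$L_h\le R+2\sum_k\mu_kp_{k,h}\underline\nu_k .$$

Partition the types into at most $D$ classes according to $\underline\nu_k$. Apply Lemma 3.2 to each class with $d_k=p_{k,h}\underline\nu_k$. Summing gives

$$\Pi+\sum_k\mu_kp_{k,h}\underline\nu_k\le DR\ln\frac1\tau+\tau G .$$

Since $\Pi\ge0$, the lemma follows. ∎

**Theorem 3.4.** *There is an absolute constant $C$ such that the following hold.*

1. *For every extension, $\mathrm{SUP}(I^+)\le N(1+\ln K)\,\mathrm{SUP}_1(I)$.*
2. *If $M=1$ and $T\ge1$ tests are added, the gain is at most $N(\ln T+\ln\ln(4T)+\ln\ln K+C)$.*
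3. *If $M$ is arbitrary and $T\ge1$ tests are added, the gain is at most $N(\ln T+2\ln\ln K+C)$.*

*Proof.* We bound $\Pi$ for one agent and then sum over agents. We may assume $\Pi\ge0$. Part 1 follows from (2).

For part 2, a type with $g_k>0$ is paid less than one on the original task, so all the losses on this type come from tests. Applying (2) to these types gives $G\le(1+\ln K)R+L$. Lemma 3.3 with $\tau=1/(4T)$ gives

$$L\le TR+2TDR\ln(4T)+G/2 .$$

Hence $G\le AR$ for some $1\le A=O(T\ln(4T)\ln K)$. Lemma 3.2 with $d_k=0$ and $\tau=1/A$ yields

$$\Pi\le(\ln T+\ln\ln(4T)+\ln\ln K+C)\,R. \tag{3}$$

For part 3, Lemma 3.3 with $\tau=1/K$ gives $L\le T(3+2D\ln K)R$. Together with (2), this implies $\Pi+L\le A\cdot\mathrm{SUP}(I)$ for some $1\le A=O(T\ln^2K)$. Delete the tests from the menu and leave all other offers unchanged. Lemma 3.1 applies to the set of all types, with $e_k=\sum_hp_{k,h}\nu_{k,h}$ and $a_k=\pi_k+e_k$. With $\tau=1/A$, it gives $\Pi\le(1+\ln A)\,\mathrm{SUP}(I)$. ∎

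## 4 Matching Lower Bounds

We first build instances in which tests are valuable. We then show that one unprofitable task can replace any number of added tasks.

### 4.1 An instance with $T$ tests

The factor $N$ comes from the following observation.

**Lemma 4.1.** *Consider a single-task instance with identical agents and positive success probabilities. Suppose that type $0$ has zero cost and probability $1-\eta>0$, and all other types have positive cost. Then $\mathrm{SUP}(I)\le R/(1-\eta)$.*

*Proof.* Let $x^i_0$ be the allocation probability of agent $i$ when it reports $0$. By (F1), no report has a larger allocation probability. If $x^i_0>0$, dividing all of the agent's probabilities by $x_0^i$ therefore gives a menu. By (F2), agent $i$ yields profit at most $x^i_0R$, which also holds if $x_0^i=0$. As there is only one task, $(1-\eta)\sum_ix^i_0\le1$. ∎

For the dependence on $K$, we arrange the types in blocks. All types in a block choose the same option, but they value its bonus differently, so they effectively pay different prices. The next definition ensures that no block is tempted by the option of another.

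**Definition 4.2.** For $H>1$, a *$(T,H)$-packing* is a sequence of intervals $[l_a,x_a]\subseteq[0,1]$, $a=1,\dots,n$, with $x_a\le l_{a+1}$, lengths $\Delta_a>0$, and colors $h_a\in\{1,\dots,T\}$, such that:

- **(P1)** $l_1\ge2H\Delta_{\max}$, where $\Delta_{\max}=\max_a\Delta_a$;
- **(P2)** $l_b-x_a\ge H\sqrt{\Delta_a\Delta_b}$ whenever $a<b$ and $h_a=h_b$.

Intervals of one color and one length cover only $O(1/H)$ of $[0,1]$. With many different lengths, however, they can cover almost all of it. The proof of the next lemma is in Appendix A.

**Lemma 4.3.** *For large $K$ and every $1\le T\le K$, there is a $(T,H)$-packing with $n\le K/\ln^3K$, $H\le K$, $\sum_a\Delta_a=1-o(1)$, and $\ln H\ge(1-o(1))\ln(T\ln K)$.*

**Proposition 4.4.** *For every $N$ and $1\le T\le K$, some single-task instance has an extension by $T$ tests with gain at least $(1-o(1))N\ln(T\ln K)$.*

*Proof.* Take the packing of Lemma 4.3. Let $J=\lceil\ln^2K\rceil$ and $\delta=(\ln H)/J\le1/\ln K$. Define, backwards from $a=n$,

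$$y_n=\frac1H,\qquad t_a=\frac{H\Delta_a}{x_a}\,y_a,\qquad y_{a-1}=\frac{t_a}H .$$

By (P1), $0<t_a\le y_a$. Block $a$ consists of $J$ types, with margins $y_ae^{\delta r}$ for $r=0,\dots,J-1$. Since $Hy_a=t_{a+1}\le y_{a+1}$, we have the following:

- All margins lie in $(0,1)$, and any two differ by a factor of at least $e^\delta$.
- A margin in block $b$ is at least $t_b$, and it is less than $t_a$ for every $a>b$.

For type $k$ in block $a$, let $\rho_k=\sqrt{\Delta_a}\,(Hy_a-s_k)$. Then $0<\rho_k\le1$ and

$$\rho_k\le s_kH\sqrt{\Delta_a}. \tag{4}$$

Let $\xi=\min_k\rho_k$, and fix $\eta\in(0,1)$ and $0<\zeta\le\sqrt{\Delta_{\max}}$. The agents are identical, with the following $nJ+1\le K$ types.

| Type | Probability | $p_k$ | $c_k$ | Success probability on tests |
|---|---|---|---|---|
| $0$ | $1-\eta$ | $\zeta^2$ | $0$ | $\zeta$ on test $1$, zero on the others |
| $k$ in block $a$ | $\kappa/(p_ks_k)$ | $\xi/\rho_k$ | $p_k(1-s_k)$ | $\xi$ on test $h_a$, zero on the others |

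Here $\kappa>0$ is chosen so that the blocks have total probability $\eta$. It does not depend on $\zeta$.

**Profit without tests.** Posting a share $t$ earns $\kappa\sum_{k:\,s_k\ge t}t/s_k\le\kappa/(1-e^{-\delta})$ from the blocks, and at most $\zeta^2$ from type $0$. By (F2) and Lemma 4.1,

$$\mathrm{SUP}(I)\le\frac1{1-\eta}\Big(\frac{\kappa}{1-e^{-\delta}}+\zeta^2\Big).$$

**A menu with tests.** Option $a\ge1$ assigns the original task with probability $x_a$ at share $t_a$, and gives bonus $\sqrt{\Delta_a}$ on test $h_a$. Option $0$ gives only bonus $2\sqrt{\Delta_{\max}}$ on test $1$. For type $k$ in block $b$, the utility of option $a\ge1$, divided by $p_k$, is

$$x_a[s_k-t_a]_++\mathbf 1\{h_a=h_b\}\,\rho_k\sqrt{\Delta_a}.$$

We compare the options using (4).

- For $a=b$, the value is $x_bs_k-H\Delta_by_b+\Delta_b(Hy_b-s_k)=l_bs_k$.
- For $1\le a<b$, it is at most $s_k\big(x_a+\mathbf 1\{h_a=h_b\}H\sqrt{\Delta_a\Delta_b}\big)\le l_bs_k$, by (P2).
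- For $a>b$ and for option $0$, the original task contributes nothing. The value is at most $2H\Delta_{\max}s_k\le l_bs_k$, by (P1).

Type $0$ obtains $2\zeta\sqrt{\Delta_{\max}}$ from option $0$ and at most $\zeta^2+\zeta\sqrt{\Delta_{\max}}$ from any other. Thus every type weakly prefers its own option.

Type $k$ in block $b$ generates surplus $p_ks_kx_b$ and keeps $p_ks_kl_b$. Weighted by its probability, it contributes $\kappa\Delta_b$ to the profit. The menu therefore earns at least $\kappa J\sum_a\Delta_a-2\zeta$.

**Profit with tests.** Let $\phi=(1-\eta)^N$. The mechanism randomizes between two rules.

- With probability $1-\eta$, it checks whether exactly one agent reports a nonzero type. If so, it assigns the original task to that agent with the probability and share of its option.
- With probability $\eta$, it picks an agent uniformly at random and assigns the test of that agent's option. The payment is $1+\phi N\nu/\eta$, where $\nu$ is the option's bonus.

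Each agent faces the menu above scaled by $\phi$, so the mechanism is BIC and IR. Its profit is at least $N\phi(\kappa J\sum_a\Delta_a-2\zeta)$. Letting $\zeta\to0$ and then $\eta\to0$, our lower bound on the gain tends to

$$N(1-e^{-\delta})J\sum_a\Delta_a\ \ge\ N\Big(1-\frac\delta2\Big)\ln H\sum_a\Delta_a .$$

Lemma 4.3 concludes the proof. ∎

### 4.2 One unprofitable task is enough

A costly task can exclude types in two ways: some refuse to attempt it, and others rarely succeed at it. Together, these effects single out any one type.

Let $\gamma I$ denote $I$ with all costs and success probabilities multiplied by $\gamma\in(0,1]$. It has the same feasible mechanisms, so $\mathrm{SUP}(\gamma I)=\gamma\,\mathrm{SUP}(I)$. We rescale in order to keep the costs of the new task in $[0,1]$.

**Lemma 4.5.** *Let $I^+$ be an extension of $I$, and let $B\ge1$ and $\epsilon>0$. There are $\gamma\in(0,1]$ and an extension $I'$ of $\gamma I$ by a single task, with $c\ge Bp>0$ for all types, such that $\mathrm{SUP}(I')\ge\gamma(\mathrm{SUP}(I^+)-\epsilon)$.*

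*Proof.* Take a BIC and IR mechanism for $I^+$ with profit $V\ge\mathrm{SUP}(I^+)-\epsilon/2$. Number the types of each agent from $1$ to at most $K$. Let $b_k$ be the truthful utility of type $k$ from the added tasks, and let $b^*$ be its maximum over all agents and types. Fix $\zeta\in(0,1/2)$ and let $d=\zeta b^*/(1-2\zeta)$.

On the new task, type $k$ has cost $\hat c_k=\zeta^{2k}$ and success probability $\hat p_k=\zeta^{K+k}/B$. Thus $\hat c_k/\hat p_k=B\zeta^{k-K}\ge B$. Consider the payment $\sigma_k=B\zeta^{k-K-1}$. It gives utility $(1-\zeta)\hat p_k\sigma_k$ to type $k$, zero to types $j<k$, and at most $\zeta\hat p_k\sigma_k$ to types $j>k$.

With probability $1-\zeta$, run the old mechanism on $\gamma I$, omitting the old added tasks. Otherwise, pick an agent uniformly at random. If it reports $k$, offer it the new task with payment $\sigma_k$ and with probability $q_k$, where

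$$\frac\zeta N\,q_k\,\hat p_k\sigma_k=\gamma(b_k+d).$$

For small enough $\gamma$, all $q_k$ are at most one.

The new task gives type $k$ utility $\gamma(1-\zeta)(b_k+d)$ when it is truthful. After any misreport, it gives at most $\gamma\zeta(b^*+d)=\gamma(1-\zeta)d$. On the original tasks, a misreport gains at most $\gamma(1-\zeta)b_k$, because the old mechanism is BIC. Hence the new mechanism is BIC, and it is IR by construction.

On the old added tasks, the principal lost at least $b_k$ on type $k$. The new profit is therefore at least $\gamma\big((1-\zeta)V-N\zeta b^*-Nd\big)$. Choosing $\zeta$ small completes the proof. ∎

**Theorem 4.6.** *As $K\to\infty$, uniformly in the other parameters:*

1. *The worst-case gain from adding $T$ tests to a single-task instance, for $1\le T\le K$, is $(1+o(1))N\ln(T\ln K)$.*
2. *The worst-case gain from adding unprofitable tasks is $(1+o(1))N\ln K$. One original task and one added task suffice for the lower bound.*
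3. *For every $B\ge1$, the worst-case ratio $\mathrm{SUP}/\mathrm{SUP}_B$ is $(1+o(1))N\ln K$. Two tasks suffice for the lower bound.*

*Proof.* The upper bounds follow from Theorem 3.4, taking $I^+=I$ for part 3. Proposition 4.4 gives the lower bound in part 1. Taking $T=K$ and applying Lemma 4.5 gives the lower bound in part 2.

In the resulting instance $I'$, an IR offer of the new task with payment at most $B$ gives zero utility to every type and nonpositive profit to the principal. Such offers can be deleted, so $\mathrm{SUP}_B(I')\le\mathrm{SUP}(\gamma I)$. This proves part 3. ∎

## 5 Flat Payments

In this section $M=1$ and no task is added. Instead, the principal may give any agent a nonnegative payment that does not depend on the outcome. Let $\mathrm{FLAT}(I)$ be the resulting supremum profit, and let $w_k$ be the expected flat payment for report $k$.

In a menu, $w_k$ acts as a bonus on a test with $p=c=1$ for all types. Formally, it is mass $w_k$ on an offer of this test with payment $2$. Thus, (3) with $T=1$ gives

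$$\Pi\le\Lambda R,\qquad\text{where }\Lambda=\ln\ln K+O(1). \tag{5}$$

Summing (5) over agents is wasteful. Proposition 4.4 diverts type $0$ cheaply because that type rarely passes the test, whereas a flat payment is always collected in full. The next lemma, proved in Appendix B, exploits this difference.

**Lemma 5.1.** *Fix a menu with flat payments, and let $X=\sum_k\mu_kx_k$. There is a random take-it-or-leave-it offer, without flat payments, that is accepted with probability at most $12X$ and whose profit $Y\ge0$ satisfies $\Pi\le50R+4\Lambda Y$.*

**Theorem 5.2.** *Over single-task instances, the worst-case ratio $\mathrm{FLAT}/\mathrm{SUP}$ is $\Theta(N+\ln\ln K)$. For $N=1$, it is $(1+o(1))\ln\ln K$.*

*Proof.* **Upper bounds.** For $N=1$, use (5). In general, apply Lemma 5.1 to each agent $i$, and note that $\sum_iX_i\le1$. Visit the agents in order. If the task is still free, make the random offer to the current agent with probability $1/24$. This defines a BIC and IR mechanism without flat payments.

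Each agent finds the task free with probability at least $1/2$, independently of its type. Hence $\sum_iY_i\le48\,\mathrm{SUP}(I)$, and

$$\mathrm{FLAT}(I)\le(50N+192\Lambda)\,\mathrm{SUP}(I).$$

**Lower bound in $K$.** Use the types and options of Proposition 4.4 with $N=T=1$, omitting type $0$ and giving the blocks total probability one. All types pass the test with probability $\xi$, so bonus $\sqrt{\Delta_a}$ can be replaced by the flat payment $\xi\sqrt{\Delta_a}$. The profit is $\kappa J\sum_a\Delta_a$, while $\mathrm{SUP}(I)\le\kappa/(1-e^{-\delta})$. The ratio is at least $(1-o(1))\ln\ln K$. For larger $N$, add agents with no surplus.

**Lower bound in $N$.** Each agent has $(p,c)=(\zeta,0)$ with probability $1-\eta$, and $(p,c)=(1,1/2)$ otherwise. Lemma 4.1 gives $\mathrm{SUP}(I)\le(\eta/2+\zeta)/(1-\eta)$.

Let $x=(1-\eta)^{N-1}$ and $\zeta\le x/2$. Pay $\zeta$ to every agent that reports the first type. If exactly one agent reports the second type, assign it the task with payment $1/2+\zeta/x$. Both types obtain $\zeta$ when truthful and at most $\zeta$ otherwise. The profit is $N(\eta x/2-\zeta)$. As $\zeta\to0$ and then $\eta\to0$, the resulting lower bound on the ratio tends to $N$. ∎

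**Corollary 5.3.** *Consider one agent with at most $K$ types, two outcomes, a free action that always fails, and one action with type-dependent cost and success probability. The worst-case ratio between the profits of menus of randomized contracts and of a single contract is $(1+o(1))\ln\ln K$.*

*Proof.* A contract paying $f$ upon failure and $\sigma$ upon success is a flat payment $f$ together with an offer of $\sigma-f$. If its intended type does not work, the offer can be deleted. Thus randomized menus earn at most $\mathrm{FLAT}(I)$.

Conversely, all costs are positive in the one-agent instance above, so a zero success payment is equivalent to withholding the task. The menu constructed there is therefore a menu of randomized contracts. Finally, a flat payment cannot improve a single contract, so the best single contract earns $\mathrm{SUP}(I)$ by (F2). ∎

## Appendix A: Omitted Proofs from Section 4

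*Proof of Lemma 4.3.* Let $\omega=\lceil\ln\ln K\rceil$.

**Many tests.** Suppose that $\ln T\ge\omega^2$. Let $n=\min\{T,\lfloor K/\ln^3K\rfloor\}$ and $H=n/(2\omega)$. Split $[1/\omega,1]$ into $n$ equal intervals with distinct colors. Then (P1) holds and (P2) is vacuous. Since $T\le K$, we have $\ln H\ge\ln T-O(\omega)=(1-o(1))\ln(T\ln K)$.

**Few tests.** Suppose that $\ln T<\omega^2$. Let

$$f=\lceil\omega^{-4}\ln K\rceil,\qquad\beta=Tf,\qquad H=\beta-1 .$$

For large $K$, we have $\ln\beta\le2\omega^2$, so $H\le K$. Moreover, $\ln H\ge\ln(T\ln K)-4\ln\omega-1$, as required.

Start with the single cell $[1/\omega,1]$ and perform $\omega f$ rounds. In each round, split every surviving cell into $\beta^4$ equal cells, numbered from left to right. Select a cell if its number modulo $\beta$ lies in $\{1,\dots,T\}$, and use this residue as its color. The other cells survive. The intervals of the packing are the selected cells, each trimmed by a fraction $1/\beta$ of its length at both ends.

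Each round selects a fraction $1/f$ of the surviving length. The total length of the intervals is therefore at least

$$(1-1/\omega)(1-e^{-\omega})(1-2/\beta)=1-o(1).$$

Their number is at most $\beta^{4\omega f}\le K^{16/\omega}\le K/\ln^3K$ for large $K$. Condition (P1) holds because $2H\Delta_{\max}\le2\beta^{-3}\le1/\omega$.

For (P2), consider two selected cells of the same color, and let $y$ be the larger of their lengths. If they come from the same round, their positions in that round's uniform grid are congruent modulo $\beta$. Their distance is then at least $(\beta-1)y\ge H\sqrt{\Delta_a\Delta_b}$.

Otherwise, the smaller cell has length at most $y/\beta^4$, so $H\sqrt{\Delta_a\Delta_b}\le y/\beta$. The cells do not overlap, and trimming the larger one leaves a gap of at least $y/\beta$. ∎

## Appendix B: Omitted Proofs from Section 5

*Proof of Lemma 5.1.* We may assume $\Pi>0$, since otherwise making no offer suffices. Write $U_k=u_k(\lambda_k)$, and recall that $\pi_k=x_kp_kt_k-w_k$. Let $P=\{k:\pi_k>0\}$ and $\Pi^+=\Pi(P)\ge\Pi$. Let $w^*=\max_kw_k$. Call type $k$ *heavy* if $w_k\ge w^*/2$, and let $q>0$ be the total probability of the heavy types.

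**Payments to heavy types.** Let $S$ be the set of heavy types. Since $\Pi>0$, we have $\Pi(S)\ge-\Pi^+$. Since $g_k\le[\pi_k]_++w^*$, we have $G(S)\le\Pi^++qw^*$. Lemma 3.2 with $d_k=w^*/2$ and $\tau=1/4$ then gives

$$qw^*\le6R+5\Pi^+. \tag{6}$$

**Allocation to the other types.** For $r\ge0$, define level $r$ as $P_r=\{k\in P:2^{-r-1}<x_k\le2^{-r}\}$, ignoring empty levels. Let $b_r>0$ be the smallest margin in $P_r$, attained by type $j$. We claim that

$$k\text{ not heavy and }s_k\ge8b_r\quad\Longrightarrow\quad x_k\ge2^{-r}/11. \tag{7}$$

Let $o_k=x_k[-t_k]_+$. By reporting $k$, type $j$ obtains at least $p_jo_k$. Since $\pi_j>0$, we have $U_j<p_jx_jb_r$. Hence $o_k\le2^{-r}b_r\le2^{-r}s_k/8$, and

$$U_k-w_k\le p_k(x_ks_k+o_k)\le p_ks_k\big(x_k+2^{-r}/8\big).$$

As $U_k\ge w^*>2w_k$, we have $U_k\le2(U_k-w_k)$. On the other hand, reporting $j$ shows that

$$U_k\ge p_kx_j(s_k-b_r)\ge\tfrac7{16}\,2^{-r}p_ks_k .$$

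Combining these inequalities gives $x_k\ge\frac3{32}2^{-r}$, which proves (7).

**Splitting the profit.** Let $S_r=\{k\in P_r:s_k\ge8b_r\}$. Call level $r$ *dense* if $S_r$ has probability at least $q$, and *sparse* otherwise. We bound three parts of $\Pi^+$.

First, each $k\in P_r\setminus S_r$ has $\pi_k\le8\cdot2^{-r}p_kb_r$ and accepts the share $b_r$. Thus $\Pi(P_r\setminus S_r)\le8\cdot2^{-r}R$, and these terms sum to at most $16R$.

Second, restrict the menu to $S_r$ and multiply all $x_k$ and $w_k$ by $2^r$. The result is a menu for $S_r$. Our one-agent bounds apply to it, as they are homogeneous in $\mu$. If level $r$ is sparse, (6) gives $G(S_r)\le\Pi^++qw^*\le6(R+\Pi^+)$. Lemma 3.2, with $d_k=0$ and $\tau=2^{-r}/24$, yields

$$\Pi(S_r)\le2^{-r}\Big(R\ln(24\cdot2^r)+\frac{R+\Pi^+}4\Big).$$

These terms sum to at most $9R+\Pi^+/2$.

Third, if level $r$ is dense, applying (5) to the same scaled menu gives $\Pi(S_r)\le2^{-r}\Lambda R(S_r)$. Altogether,

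$$\Pi^+\le25R+\frac{\Pi^+}2+\Lambda\sum_{r\text{ dense}}2^{-r}R(S_r). \tag{8}$$

**The random offer.** By (F2), $R(S_r)$ is attained by posting a share in $[8b_r,1]$. Post this share with probability $2^{-r-1}$ for each dense level $r$, and make no offer with the remaining probability. The profit satisfies $Y\ge\sum_{r\text{ dense}}2^{-r-1}R(S_r)$, so (8) gives $\Pi\le\Pi^+\le50R+4\Lambda Y$.

It remains to bound the acceptance probability. Suppose that $k$ is not heavy, and let $r$ be the first dense level whose share it accepts, if there is one. Then $k$ accepts with probability at most $2^{-r}\le11x_k$, by (7). The heavy types contribute at most

$$q\sum_{r\text{ dense}}2^{-r-1}\le\sum_{r\text{ dense}}\ \sum_{k\in S_r}\mu_k2^{-r-1}\le X .$$

The total acceptance probability is therefore at most $12X$. ∎
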